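# When Are Letter Grades the Best Possible Way to Grade?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Micha, Sekar and Shah, every grade motivates or demotivates a student and thereby changes her future performance. We optimize in this model over all grading policies that use only the current score, including non-uniform, time-varying and randomized ones. We assume that the noise in scores is additive, symmetric, log-concave and unbounded, that the demotivation coefficient $\alpha_d$ exceeds the motivation coefficient $\alpha_m>0$, and that grades are not inflated on average over the course.

Let $M$ be the upper $1/n$ quantile of the noise, where $n$ is the number of evaluations. As $n\to\infty$ with $M\to0$, for every prior density of bounded variation, the least possible loss in average quality is
$$(1+o(1))\,\frac{\sqrt{\alpha_d}-\sqrt{\alpha_m}}{\sqrt{\alpha_d}+\sqrt{\alpha_m}}\;M .$$
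It is attained by uniform letter grading with stricter cutoffs in the first $O(\log\log n)$ evaluations. Conversely, every asymptotically optimal policy is, in almost every evaluation, approximately a letter scale with equal intervals valued at their midpoints. For a uniform prior without boundary effects, numerical scoring is instead exactly optimal until $n$ is of order $1/\alpha_d$.

## 1 Introduction

A letter grade discards information that the instructor already has. Micha, Sekar and Shah [7] proposed a model in which one can ask whether this helps students. A grade above a student's true quality raises that quality, and a grade below it lowers it, typically by more. For two evaluations, they gave conditions under which numerical scores are at least as good as uniform letter grades. In their simulations, the ranking reverses after about six evaluations. They left the multi-evaluation case without a theorem, and they raised the questions of non-uniform scales, non-midpoint values and non-linear responses.

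To see what is at stake, consider a student of quality 85. Under numerical scoring, each unlucky exam costs her more than each lucky one returns, so she drifts down. If all scores in $[80,90)$ are reported as 85, she is nearly always told what she expects, and the drift almost stops. However, a classmate of quality 89 is first dragged down to 85. Letter grades thus buy stability at a one-time price. Another rule, such as soft rounding or a scale that changes every week, might buy it more cheaply. We therefore ask:

> *Among all ways of turning scores into grades without inflating them, which is best for students?*

**Our results.** Throughout, a grade depends only on the current score, and the noise is additive, symmetric, log-concave and unbounded. Our main results concern long courses with precise exams: $n\to\infty$, while the upper $1/n$ quantile $M$ of the noise tends to zero.

Let $U$ and $D$ be the total expected motivation and demotivation over the course. We prove that every policy satisfies
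$$\sqrt U+\sqrt D\ \ge\ (1-o(1))\sqrt M ,$$
and that letter grades attain this bound for every fixed ratio of $U$ to $D$ (Theorems 1 and 2). Both statements allow non-linear responses, provided that a student moves at least a fixed fraction of the way to her grade and does not overshoot it.

For linear responses in which demotivation dominates, this solves the design problem asymptotically (Theorem 3). For example, under Gaussian noise with standard deviation $\sigma=o(1/\ln n)$, the optimal loss is
$$\frac{\sqrt{\alpha_d}-\sqrt{\alpha_m}}{\sqrt{\alpha_d}+\sqrt{\alpha_m}}\;\sigma\sqrt{2\ln n}+o(\sigma),$$
whereas numerical scoring loses $\Theta(\sigma n)$. The optimum is also asymptotically unique (Theorem 4). Discrete letters, equal intervals and midpoint values are modelling choices in [7]. Here, all three follow from optimality.

We then locate the point at which letters start to help. For a uniform prior without boundary effects, numerical scoring is exactly optimal when $\alpha_d(n-1)$ is below a constant (Theorem 5). For a fixed ratio $\alpha_d/\alpha_m>1$ and small enough noise, numerical scoring or a letter policy is within a constant factor of optimal for every $n$ (Theorem 6). We also prove the reversal observed in [7] when the intervals are wide relative to the noise and $n$ is large (Corollary 1).

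**Related work.** Coarse grades have been explained by competition for status [2], by differing priors [9], and by the cost of signalling [11]. The mechanism here involves no strategic behaviour. It is closer to the finding of Kilpatrick, Ermentrout and Doiron [4] that discrete attractors reduce diffusion in a model of working memory. They optimize within a family of networks, while we need a bound for all rules.

Mathematically, the closest problem is Witsenhausen's counterexample [12], in which one pays to move a state so that it can later be estimated through noise. There, quantization can beat linear control by an unbounded factor [8], and the better of the two is optimal up to a constant [3]. The region where linear control is optimal was recently determined [6]. Our lower bound follows Wu and Verdú [13] in separating a transport cost from an estimation error, and it uses Le Cam's two-point method [5]. Quartz et al. [10] also obtain lower bounds by examining where a single estimator has low risk. These works treat two stages and quadratic costs. In our problem there are $n$ stages, the cost is asymmetric, and the state can be moved only by the noisy estimates themselves.

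## 2 Model

Write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. There are $n$ graded evaluations, which corresponds to $r=n+1$ in [7].

**True qualities.** The initial quality $q_1$ is drawn from a prior $\mathcal Q$ on $[0,1]$ whose density has bounded variation. Uniform and truncated normal priors are examples.

**Scores.** The score in evaluation $t$ is $s_t=q_t+\xi_t$. The $\xi_t$ are independent copies of $\xi=\sigma\zeta$, independent of $q_1$. Here $\zeta$ has variance one and a symmetric, log-concave, everywhere positive density, as with Gaussian, logistic or Laplace noise. Unlike [7], we do not confine scores, grades or later qualities to $[0,1]$. Let $f$ be the density of $\xi$, let $G(x)=\Pr[\xi>x]$, and define $M(x)$ for $x\ge2$ by $G(M(x))=1/x$.

**Grades.** A *scheme* is a measurable map $B:\mathbb R\to\mathbb R$, which may use fresh randomness each time it is applied. A *policy* is a sequence of schemes $B_1,\dots,B_n$ whose grades $g_t=B_t(s_t)$ have finite expectations.

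*Numerical scoring* is $\mathrm{NS}(s)=s$. For $T\in\mathbb N$, let $\Delta=1/T$, and call the points of $\Lambda=\Delta(\mathbb Z+\frac12)$ *letters*. For $\theta\in(0,1)$, the scheme $\mathrm{ULG}_T^\theta$ gives the letter $z$ to all scores in $[z-\theta\Delta,\,z+(1-\theta)\Delta)$. The case $\theta=\frac12$ is the *uniform letter grading* $\mathrm{ULG}_T$ of [7]. A smaller $\theta$ keeps the letters and makes the cutoffs stricter.

**(De)motivation.** Quality evolves by $q_{t+1}=q_t+h(g_t-q_t)$. The *response* $h$ is measurable, with $h(0)=0$ and $a\le h(x)/x\le1$ for all $x\ne0$, where $a>0$. The *linear response* of [7] is $h(x)=\alpha_mx^+-\alpha_dx^-$, with $\alpha_m,\alpha_d\in(0,1]$. Define
$$U=\sum_{t=1}^n\mathbb E(q_{t+1}-q_t)^+,\qquad D=\sum_{t=1}^n\mathbb E(q_{t+1}-q_t)^-,\qquad e_t=\mathbb E|g_t-q_t| .$$
We call $U+D$ the *movement*. It lies between $a\sum_te_t$ and $\sum_te_t$.

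**Goal.** The *performance* and *inflation* of a policy are
$$\operatorname{perf}=\mathbb E[q_{n+1}-q_1]=U-D,\qquad \operatorname{infl}=\sum_{t=1}^n\mathbb E[g_t-s_t].$$
In [7], the midpoint rule prevents the instructor from giving everyone a top grade. General policies have no midpoints, so we constrain inflation directly. A policy is *honest* if $\operatorname{infl}\le0$, and $\mathrm{OPT}$ is the supremum of performance over honest policies. Theorem 3 also covers other levels of inflation.

For the linear response, $\mathbb E\xi=0$ gives
$$\operatorname{infl}=\frac U{\alpha_m}-\frac D{\alpha_d},\qquad \operatorname{perf}=\frac{\alpha_m+\alpha_d}2\operatorname{infl}-\frac{\alpha_d-\alpha_m}2\sum_te_t .\tag{1}$$
In particular, $\operatorname{perf}(\mathrm{NS})=n(\alpha_m-\alpha_d)\mathbb E|\xi|/2$. If $\alpha_m>\alpha_d$, adding noise to grades makes $\mathrm{OPT}$ infinite, so the design problem concerns $\alpha_m<\alpha_d$.

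**Long courses.** In the *long-course regime*, $n\to\infty$ and $\sigma$ varies so that $M:=M(n)\to0$. For Gaussian noise, this means $\sigma\sqrt{\ln n}\to0$. The error parameter
$$\varepsilon=\frac{\ln\ln n}{\ln n}+\frac{\sigma^2}{M^2}+M$$
then tends to zero. Unless stated otherwise, constants may depend on $\mathcal Q$, the law of $\zeta$, and $a,\alpha_m,\alpha_d,\theta$, but not on $n$, $\sigma$ or the policy. We freely use the elementary facts about $G$, $M$ and $\mathcal Q$ collected in Lemma 4 of Appendix A.

## 3 Theoretical Results

We begin with a bound that every policy obeys. If students move little over a long course, then in some evaluation their grades almost equal their qualities. We show that this requires them to sit in well-separated clusters, and that bringing them there takes movement.

**Definition 1 (Stable Point).** The *risk* of a scheme $B$ at $x$ is $R(x)=\mathbb E|B(x+\xi)-x|$. Given $L,\eta>0$, the point $x$ is *stable* for $B$ if $R(x)<\eta\,G(L/2)$.

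A set is *$L$-separated* if its distinct points are at distance at least $L$.

**Lemma 1.** *For every scheme, there is an $L$-separated set $Z$ such that every stable point is within $\eta$ of $Z$.*

*Proof.* Let $x'=x+d$ with $d>0$. Every grade $g$ satisfies $|g-x|+|g-x'|\ge d$. As $f$ is symmetric and unimodal,
$$R(x)+R(x')\ge d\int\min\{f(s-x),f(s-x')\}\,ds=2d\,G(d/2).$$
If both points are stable and $d\le L$, this forces $d<\eta$. Hence, a maximal $L$-separated set of stable points works. ∎

The expected risk of $B_t$ at $q_t$ is $e_t$, so Markov's inequality gives
$$\Pr[q_t\text{ is not stable for }B_t]\le\frac{e_t}{\eta\,G(L/2)}.\tag{2}$$

A *gap* of $Z$ is a component of $\mathbb R\setminus Z$. Let $\ell_Z(x)\le\infty$ be the length of the gap containing $x$. Let $U_t$ and $D_t$ be the parts of $U$ and $D$ that accrue before evaluation $t$.

**Lemma 2.** *For every $L$-separated set $Z$, every $t$ and every $\theta\in(0,1)$,*
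$$\frac{\theta(1-\theta)}2\,\mathbb E\min\{\ell_Z(q_1),2L\}\le(1-\theta)U_t+\theta D_t+\mathbb E\min\{\operatorname{dist}(q_t,Z),L\}+O(L^2).$$
*The implied constant depends only on $\mathcal Q$.*

*Proof.* Add points to $Z$ that cut each gap longer than $4L$ into pieces with lengths in $[2L,4L]$. Call the result $Z'$, and define
$$\phi(x)=\min_{z\in Z'}\big[(1-\theta)(z-x)^++\theta(z-x)^-\big].$$
On a gap of $Z'$ of length $\ell$, the graph of $\phi$ is a triangle of height $\theta(1-\theta)\ell\le L$. Thus, $\phi\le\min\{\operatorname{dist}(\cdot,Z),L\}$. The average of $\phi$ on that gap is $\theta(1-\theta)\ell/2$. By Lemma 4(iii), $\mathbb E\phi(q_1)$ is therefore at least the left side of the claim minus $O(L^2)$. Finally,
$$\phi(q_j)\le\phi(q_{j+1})+(1-\theta)(q_{j+1}-q_j)^++\theta(q_{j+1}-q_j)^- .$$
Sum over $j<t$ and take expectations. ∎

**Theorem 1.** *In the long-course regime, every policy satisfies $\sqrt U+\sqrt D\ge(1-o(1))\sqrt M$. For each fixed $\theta\in(0,1)$, it satisfies*
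$$\frac U\theta+\frac D{1-\theta}\ge(1-O(\varepsilon))M.\tag{3}$$

*Proof.* We may assume $U+D\le M$, since both claims are otherwise immediate. Then some $t$ has $e_t\le M/(an)$. Set
$$L=2M(n/\ln^2n),\qquad\eta=M/\ln n,\tag{4}$$
so that $L=(2-O(\varepsilon))M$ and $G(L/2)=\ln^2n/n$. By (2), $q_t$ is stable for $B_t$ except with probability $1/(a\ln n)$. Apply Lemma 2 to the set $Z$ that Lemma 1 gives for $B_t$. Since $\ell_Z\ge L$, we obtain
$$(1-\theta)U+\theta D+C\varepsilon M\ge\theta(1-\theta)M$$
with $C$ independent of $\theta$. This gives (3). Dividing by $\theta(1-\theta)$ and minimizing over $\theta$ gives $\sqrt{U+C\varepsilon M}+\sqrt{D+C\varepsilon M}\ge\sqrt M$. ∎

**Letter grades attain the bound.** Write $d(x)=\operatorname{dist}(x,\Lambda)$. The next lemma shows that uniform letter grading causes little movement once students are near letters.

**Lemma 3.** *There is a constant $C$ such that, if $\Delta\ge C\sigma$, then a run of at most $n$ evaluations under $\mathrm{ULG}_T$, started from a random quality $q$, has movement at most*
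$$C\Big(\mathbb E\,d(q)+n\Delta\,G\big(\Delta/2-\sigma^2/\Delta\big)\Big).$$

*Proof.* The grade $g$ of a student at $x$ is a letter nearest to $x+\xi$. Hence, $|g-x|\le d(x)+2|\xi|$. Moreover, $|g-x|=d(x)$ if $|\xi|<\Delta/2-d(x)$. Writing $\tau(y)=2\mathbb E[|\xi|\mathbf 1\{|\xi|\ge y\}]$, we get
$$R(x)\le d(x)+\tau(\Delta/2-d(x)).$$
If $\Delta/\sigma$ is large, then $\tau(0)\le a\Delta/8$ and $\tau(\Delta/4)\le a\sigma^2/(2\Delta)$. Consider separately the cases $d(x)\ge\Delta/4$, $\sigma^2/\Delta\le d(x)<\Delta/4$, and $d(x)<\sigma^2/\Delta$. In each of them,
$$R(x)\le(1+a/2)\,d(x)+\tau_0,\qquad\text{where }\tau_0=\tau(\Delta/2-\sigma^2/\Delta).$$
Since $d(q_{t+1})\le|g_t-q_{t+1}|\le(1-a)|g_t-q_t|$, it follows that
$$\mathbb E\,d(q_{t+1})\le(1-a/2)\,\mathbb E\,d(q_t)+\tau_0 .$$
Thus, $\sum_t\mathbb E\,d(q_t)$ is $O(\mathbb E\,d(q)+n\tau_0)$, and so is $\sum_te_t$. Lemma 4(i) bounds $\tau_0$ as required. ∎

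This already yields the reversal seen in the experiments of [7].

**Corollary 1.** *For a linear response with $\alpha_m\ne\alpha_d$, there is a constant $C$ with the following property. If $\Delta\ge C\sigma$ and $n\ge C\Delta/\sigma$, then $\mathrm{ULG}_T$ is strictly better than numerical scoring when $\alpha_m<\alpha_d$, and strictly worse when $\alpha_m>\alpha_d$.*

*Proof.* Lemma 3 gives $|\operatorname{perf}(\mathrm{ULG}_T)|=O(\Delta+n\Delta G(\Delta/4))$. For large $C$, this is less than $|\operatorname{perf}(\mathrm{NS})|=\Theta(n\sigma)$. ∎

**Definition 2 (Two-Phase Letter Policy).** Let $T$ be the largest integer with $\Delta/2\ge M(n\ln n)+\sigma^2/M$, and let $k=\lceil(2/a)\ln(M/\sigma)\rceil$. The policy $\pi_\theta$ uses $\mathrm{ULG}_T^\theta$ in the first $k$ evaluations and $\mathrm{ULG}_T$ afterwards.

Here $\Delta=(2+O(\varepsilon))M$ and $k=O(\ln\ln n)$. Note that $\pi_{1/2}$ is plain uniform letter grading.

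**Theorem 2.** *In the long-course regime, $\pi_\theta$ has*
$$U=(\theta^2+O(\varepsilon))M\qquad\text{and}\qquad D=((1-\theta)^2+O(\varepsilon))M,$$
*uniformly for $\theta$ in a compact subset of $(0,1)$.*

*Proof.* We first analyze $g_1-q_1$, which depends only on $\xi_1$ and on $q_1$ modulo $\Delta$. By Lemma 4(iii), treating the latter as uniform changes $\mathbb E(g_1-q_1)^\pm$ by $O(\Delta^2)$. After this change, $v=g_1-s_1$ is uniform on $[-(1-\theta)\Delta,\theta\Delta]$ and independent of $\xi_1$. By symmetry of the noise,
$$\mathbb E(v+\xi_1)^\pm-\mathbb Ev^\pm=\tfrac12\mathbb E(|\xi_1|-|v|)^+\in[0,\sigma^2/(2\Delta)].$$
Hence,
$$\mathbb E(g_1-q_1)^+=(\theta^2+O(\varepsilon))M,\qquad\mathbb E(g_1-q_1)^-=((1-\theta)^2+O(\varepsilon))M.\tag{5}$$

Next, let $\gamma=a\min\{\theta,1-\theta\}/2$, and let $A$ be the event that $|\xi_t|<\gamma\Delta$ for all $t\le k$. On $A$, the point $q_1$ is at most $\gamma\Delta$ outside the score interval of $g_1$. The letter $g_1$ is $2\gamma\Delta/a$ inside it. So any point that is at least a fraction $a$ of the way from $q_1$ to $g_1$ is at least $\gamma\Delta$ inside it.

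By induction, on $A$ the student receives the grade $g_1$ in each of the first $k$ evaluations. She moves monotonically toward it, and covers all but a fraction $(1-a)^k\le\sigma^2/M^2$ of the distance.

Off $A$, the distance she travels in this phase, $|g_1-q_1|$ and $d(q_{k+1})$ are each at most $\sum_{t\le k}(\Delta+|\xi_t|)$. The expectation of this sum off $A$ is $O(k^2\Delta G(\gamma\Delta))=O(\varepsilon M)$.

The first phase therefore contributes the amounts in (5) to $U$ and $D$, up to $O(\varepsilon M)$, and it ends with $\mathbb E\,d(q_{k+1})=O(\varepsilon M)$. Since $\Delta/2-\sigma^2/\Delta\ge M(n\ln n)$, Lemma 3 bounds the remaining movement by $O(\varepsilon M+\Delta/\ln n)=O(\varepsilon M)$. ∎

**The optimal policy.** We can now answer the design question. Let
$$\theta^*=\frac{\sqrt{\alpha_m}}{\sqrt{\alpha_d}+\sqrt{\alpha_m}},\qquad\kappa=1-2\theta^*=\frac{\sqrt{\alpha_d}-\sqrt{\alpha_m}}{\sqrt{\alpha_d}+\sqrt{\alpha_m}}.$$

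**Theorem 3.** *Fix a linear response with $\alpha_m<\alpha_d$. In the long-course regime, the following hold.*

1. *$\mathrm{OPT}=-(\kappa+O(\varepsilon))M$. For some $\theta=\theta^*-O(\varepsilon)$, the policy $\pi_\theta$ is honest and has performance $\mathrm{OPT}-O(\varepsilon M)$.*
2. *For each fixed $\theta\in(0,1)$, every policy whose inflation is at most that of $\pi_\theta$ has performance at most $\operatorname{perf}(\pi_\theta)+O(\varepsilon M)$.*

For Gaussian noise, $M=\sigma\sqrt{2\ln n}+o(\sigma)$, and $\varepsilon M=o(\sigma)$ if $\sigma\ln n\to0$. This gives the formula in the introduction. With $\theta=\frac12$, the second part says that a policy can improve appreciably on plain $\mathrm{ULG}_T$, for this $T$, only by inflating more.

*Proof.* Let $\lambda=(\theta/\alpha_m+(1-\theta)/\alpha_d)^{-1}$ and $\nu=\theta(\lambda/\alpha_m-1)=(1-\theta)(1-\lambda/\alpha_d)$. Both are positive. Comparing the coefficients of $U$ and $D$ using (1) shows that every policy satisfies
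$$\operatorname{perf}=\lambda\operatorname{infl}-\nu\Big(\frac U\theta+\frac D{1-\theta}\Big).\tag{6}$$
By Theorems 1 and 2, $\pi_\theta$ minimizes the bracket up to $O(\varepsilon M)$. This proves the second part.

At $\theta=\theta^*$, we have $\lambda=\sqrt{\alpha_m\alpha_d}$ and $\nu=\kappa$. So (3) and (6) give $\mathrm{OPT}\le-(\kappa-O(\varepsilon))M$. Conversely, Theorem 2 gives
$$\operatorname{perf}(\pi_\theta)=(2\theta-1+O(\varepsilon))M,\qquad\operatorname{infl}(\pi_\theta)=\Big(\frac{\theta^2}{\alpha_m}-\frac{(1-\theta)^2}{\alpha_d}+O(\varepsilon)\Big)M.$$
The function $\theta^2/\alpha_m-(1-\theta)^2/\alpha_d$ vanishes at $\theta^*$ and has derivative at least 2. Hence, $\pi_{\theta^*-C\varepsilon}$ is honest for a large constant $C$, and the first part follows. ∎

Our next result shows that nothing essentially different does as well. At resolution $o(M)$, almost every scheme of a near-optimal policy rounds scores to the nearest point of one evenly spaced set.

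**Theorem 4.** *In the long-course regime, consider policies with $U/\theta+D/(1-\theta)\le(1+o(1))M$ for a fixed $\theta\in(0,1)$. For each $n$, there are a discrete set $Z\subset\mathbb R$ and a set $I$ of $n-o(n)$ evaluations with the following property. If $x\sim\mathcal Q$ and $z(x)$ is the point of $Z$ nearest to $x$, then*
$$\frac{\ell_Z(x)}{2M}\to1\qquad\text{and}\qquad\frac{B_t(x)-z(x)}M\to0$$
*in probability, uniformly over $t\in I$. In the setting of Theorem 3, this applies to all honest policies with performance $\mathrm{OPT}-o(M)$.*

*Proof.* The last sentence follows from (6) with $\theta=\theta^*$. Take $L$ and $\eta$ from (4), and let $I=\{t:e_t\le M\sqrt{\ln n}/n\}$. As $\sum_te_t=O(M)$, we have $|I|=n-o(n)$. By (2), for $t\in I$ the point $q_t$ is stable for $B_t$ except with probability $1/\sqrt{\ln n}$.

We use the following observation twice.

$(*)$ *If $Y$ is $L$-separated and $\operatorname{dist}(q_t,Y)/M\to0$ in probability, then $\ell_Y(x)/L\to1$ in probability, and the movement from evaluation $t$ onward is $o(M)$.*

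Indeed, $\ell_Y\ge L$, while the right side of Lemma 2 is at most
$$\theta(1-\theta)L/2+o(M)-(1-\theta)(U-U_t)-\theta(D-D_t).$$

Let $t_0=\min I$, and let $Z$ be the set that Lemma 1 gives for $B_{t_0}$. By $(*)$, the first limit holds, and $\mathbb E|q_t-q_{t_0}|=o(M)$ uniformly over $t\ge t_0$. Hence, there is $w=o(M)$ such that, for each $t\in I$, with probability $1-o(1)$ the point $q_t$ is both stable for $B_t$ and within $w$ of $Z$.

Take any sequence of choices $t\in I$. Let $Y$ consist of the points of $Z$ that are within $w$ of a stable point of $B_t$. Then $(*)$ applies to $Y$. By Lemma 4(iii), with probability $1-o(1)$ the point $x$ lies in one of the intervals
$$J_z=(z-L/2+w,\ z+L/2-w),\qquad z\in Y.$$
On $J_z$, the nearest point of $Z$ is $z$.

Let $y$ be a stable point within $w$ of $z$. For $s\in J_z$, we have $f(s-y)\ge f(L/2)\ge cG(L/2)/\sigma$. Therefore,
$$\int_{J_z}\mathbb E|B_t(s)-y|\,ds\le\frac{R(y)}{f(L/2)}=O(\eta\sigma).$$
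So the average of $\mathbb E|B_t(s)-z|$ over $J_z$ is at most $w+O(\eta\sigma/M)=o(M)$. A further application of Lemma 4(iii) gives the second limit. ∎

**Shorter courses.** With few evaluations, there is no time to recover the price of forming clusters. To obtain an exact statement, we remove boundary effects as follows.

**Definition 3 (Periodic Policy).** A scheme $B$ is *periodic* if the law of $B(s)-s$ depends only on $s$ modulo 1. A policy is periodic if all its schemes are.

Every scheme on $[0,1)$ has a periodic extension. The schemes $\mathrm{NS}$ and $\mathrm{ULG}_T^\theta$ are periodic.

**Theorem 5.** *There is $c>0$, depending only on the law of $\zeta$, such that the following holds for every $\sigma$. Let $\mathcal Q$ be uniform, and let the response be linear with $\alpha_m<\alpha_d$. If $\alpha_d(n-1)\le c$, then numerical scoring is optimal among honest periodic policies, and it is the unique optimum up to null events.*

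For $n=1$, this reflects the classical fact that the score is the posterior median under a flat prior. For $n>1$, early grades can reshape the population, so the score need not remain the posterior median. Lemma 5 in Appendix A shows that the benefit of such reshaping is of second order. It is stated in terms of the even convex function
$$\Gamma(v)=\mathbb E|\xi+v|-\mathbb E|\xi|=\mathbb E(|v|-|\xi|)^+ ,$$
which vanishes only at zero.

*Proof.* Let $y_t$ be the quality under numerical scoring, with the same $q_1$ and the same noise. It is uniform modulo 1. Put $u_t=q_t-y_t$ and $b_t=g_t-s_t$. Then
$$|u_{t+1}-u_t|=|h(\xi_t+b_t)-h(\xi_t)|\le\alpha_d|b_t| .$$
If $\alpha_d(n-1)\le1$, convexity and $\Gamma(0)=0$ give $\Gamma(u_t)\le\alpha_d\sum_{j<t}\Gamma(b_j)$. Applying Lemma 5 to each evaluation and summing,
$$\sum_te_t-n\,\mathbb E|\xi|\ge\Big(\frac18-C\alpha_d(n-1)\Big)\sum_t\mathbb E\Gamma(b_t).$$
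For small $c$, the right side is positive unless every $b_t$ vanishes almost surely. The result follows from (1). ∎

Our last theorem shows that $1/\alpha_d$ is the correct order of the threshold.

**Theorem 6.** *Fix $\mathcal Q$, the law of $\zeta$, and the ratio $\alpha_d/\alpha_m>1$ of a linear response, and let all constants depend only on these. Put $N=\alpha_dn$.*

1. *If $N\to\infty$ and $M(N)\to0$, then $\mathrm{OPT}=-(\kappa+o(1))M(N)$, however $\alpha_d$ varies.*
2. *There is $c>0$ such that, whenever $M(N+3)\le c$,*
$$-\mathrm{OPT}=\Theta\big(\min\{N\sigma,\ M(N+3)\}\big).$$
*This order is attained by numerical scoring or by an honest policy consisting of schemes $\mathrm{ULG}_T^\vartheta$ with a common $T$.*

*Proof.* Repeat the proof of Theorem 1 with $N$ in place of $n$ in the definitions of $M$, $L$ and $\eta$. The response enters only through the bound $e_t\le M(N)/(\alpha_mn)=O(M(N)/N)$. Together with (6), this gives $\mathrm{OPT}\le-(\kappa-o(1))M(N)$.

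For the converse, apply Lemma 6 of Appendix A with $\theta=\theta^*-C\delta$. As in Theorem 3, for a large constant $C$ the resulting policy is honest and has performance $-(\kappa+O(\delta))M(N)$. Since $\delta$ can be arbitrarily small, the first part follows.

As $M(N+3)=\Theta(M(N))=O(\sigma\ln N)$ for large $N$, this also proves the second part for $N$ above some constant $N_0$.

Let $N\le N_0$. The minimum is then $\Theta(N\sigma)$, which is the order of the loss of numerical scoring. By (1), it suffices to prove that every policy has $\sum_te_t\ge\beta n\sigma$ for a constant $\beta>0$. Otherwise, $U+D\le\beta N_0\sigma$ and some $e_t\le\beta\sigma$. Lemmas 1 and 2 and inequality (2), with $\theta=\frac12$, $L=\sigma$ and $\eta=\sigma/32$, then give
$$\frac\sigma8\le\frac{\beta N_0\sigma}2+\frac\sigma{32}+\frac{32\beta\sigma}{G(\sigma/2)}+O(\sigma^2).$$
Here $G(\sigma/2)$ is a constant, and $\sigma=O(M(3))=O(c)$. So the inequality fails when $\beta$ and $c$ are small. ∎

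## 4 Discussion

In long courses with precise exams, the design problem separates into two choices. The noise and the number of evaluations determine the width of a letter's interval, about $\sigma\sqrt{8\ln n}$ for Gaussian noise. The ratio $\alpha_d/\alpha_m$ determines how strict the first few evaluations should be. Several questions remain.

**Moderate course lengths.** Our error terms decay slowly in $n$, and we have not optimized the constants in Theorems 5 and 6. The exact optimal policy near the threshold is unknown.

**Honesty in every evaluation.** Our lower bounds on the loss also apply if each evaluation must be free of inflation. Our policies are only shown to be honest over the whole course.

**Quality-dependent noise.** Equal intervals arise because all students face the same noise. We expect that, in general, optimal widths are proportional to the local noise level.

**Grades with memory.** A grade that uses a student's earlier scores is not subject to Lemma 1. It would be useful to know how much memory is needed before letters lose their advantage.

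## A Useful Lemmas

**Lemma 4.** *There are $c,C>0$, depending only on the law of $\zeta$, such that the following hold.*

*(i) For $x\ge0$, we have $f(x)\ge cG(x)/\sigma$, $G(x)\le e^{-cx/\sigma}$, and $\mathbb E[|\xi|\mathbf 1\{|\xi|\ge x\}]\le C(x+\sigma)G(x)$.*

*(ii) As $x\to\infty$, the ratio $M(x)/\sigma$ tends to infinity and is $O(\ln x)$. For $|j|\le2$, we have $M(x\ln^jx)/M(x)=1+O(\ln\ln x/\ln x)$.*

*(iii) Partition $\mathbb R$ into intervals of length at most $\ell$. Replacing the density of $\mathcal Q$ by its average on each interval changes it in $L^1$ by at most $\ell$ times its total variation.*

*Proof.* A log-concave density has a log-concave survival function [1]. Thus, $f/G$ is non-decreasing, and on $[0,\infty)$ it is at least $2f(0)=c/\sigma$. This gives $G(x+y)\le G(x)e^{-cy/\sigma}$ for $x,y\ge0$, and (i) follows by integration.

Also, $-\ln(2G)$ is convex and vanishes at zero, so $M(x)/\ln(x/2)$ is non-increasing. As $M$ is increasing and unbounded, (ii) follows. For (iii), the density differs from its average on an interval by at most its variation there. ∎

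**Lemma 5.** *Let $y$ be uniform modulo 1, let $q=y+u$, and let $\xi$ be independent of $(y,u)$. Let $B$ be a periodic scheme, and put $b=B(q+\xi)-(q+\xi)$. If $u$ and $b$ are integrable, then*
$$\mathbb E|\xi+b|-\mathbb E|\xi|\ge\tfrac18\mathbb E\Gamma(b)-C\,\mathbb E\Gamma(u),$$
*where $C$ depends only on the law of $\zeta$.*

*Proof.* We have $\Gamma(v)=2\int_0^{|v|}(|v|-z)f(z)\,dz\le|v|$. Hence, for some $c_0\in(0,1]$,
$$c_0\min\{v^2/\sigma,|v|\}\le\Gamma(v)\le c_0^{-1}\min\{v^2/\sigma,|v|\}.\tag{7}$$
In particular, scaling $v$ by a constant changes $\Gamma(v)$ by at most a constant factor.

*The net flow of students.* Let $\mu$ be the sum of the laws of $q+j$ over $j\in\mathbb Z$, and define
$$W(x)=\sum_{j\in\mathbb Z}\big(\Pr[y+j\le x<q+j]-\Pr[q+j\le x<y+j]\big).$$
This function is bounded and 1-periodic, and $d\mu=dx-dW$. For $w\ge0$, uniformity of $y$ gives
$$W(x)\le w+\sum_j\Pr[y+j+w\le x<q+j].$$
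Thus, $\int_0^1(W-w)^+\le\mathbb E(u-w)^+$. The same argument applies to $-W$ and $-u$. Adding the two bounds and averaging over $w$ distributed as $|\xi|$ yields
$$\int_0^1\Gamma(W(x))\,dx\le\mathbb E\Gamma(u).\tag{8}$$

*A fixed score.* For $s\in[0,1)$ and a Lipschitz function $\psi$, let $\langle\psi\rangle=\int(\psi f)(s-x)\,\mu(dx)$. This is the density of the score modulo 1 at $s$, multiplied by the conditional expectation of $\psi(\xi)$ given that value. Integration by parts gives
$$\langle\psi\rangle=\mathbb E\psi(\xi)-\int(\psi f)'(z)\,W(s-z)\,dz.\tag{9}$$
Put $H(z)=f(z)+(\sigma+|z|)|f'(z)|$, whose integral is the constant $2+2\sigma f(0)$. Define
$$\omega(s)=\int H(z)|W(s-z)|\,dz,\qquad J(s)=2\int f(z)\big(|W(s-z)|-|z|/2\big)^+dz.$$
By (9), $p:=\langle1\rangle\le1+\omega/\sigma$ and $\langle|\cdot|\rangle\le\sigma+\omega$.

For a real number $b$, let $\psi_b(z)=|z+b|-|z|$. We claim that
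$$\langle\psi_b\rangle\ge\tfrac18\,p\,\Gamma(b)-C\,\Gamma(\omega)-J.\tag{10}$$
If $\omega\ge c_0\sigma/4$, then $\psi_b(z)\ge|b|-2|z|$ gives $\langle\psi_b\rangle\ge p|b|-2(\sigma+\omega)$. In this case, (10) follows from (7).

Now suppose $\omega<c_0\sigma/4$, so that $p\le2$. We have $|\psi_b|\le|b|$. Also, $|\psi_b'|$ equals 2 on the interval $F$ between $0$ and $-b$, and vanishes elsewhere. By (9),
$$\langle\psi_b\rangle\ge\Gamma(b)-\frac{|b|\omega}\sigma-2\int_Ff(z)|W(s-z)|\,dz.$$
The last subtracted term is at most $J+\int_0^{|b|}zf(z)\,dz$. This is at most $J+\Gamma(b)/2$, because $f$ is non-increasing on $[0,\infty)$. Moreover,
$$|b|\omega/\sigma\le\Gamma(b)/4+\Gamma(\omega)/c_0^2 .$$
For $|b|\ge\sigma$, this follows directly from (7). For $|b|<\sigma$, it follows from (7) and $|b|\omega\le c_0b^2/4+\omega^2/c_0$. This proves (10).

*Averaging over scores.* Average (10) over the randomness of $B(s)$, and integrate over $s\in[0,1)$. The left side becomes $\mathbb E|\xi+b|-\mathbb E|\xi|$, and $p\,\Gamma(b)$ becomes $\mathbb E\Gamma(b)$. Jensen's inequality gives $\int_0^1\Gamma(\omega)\le\int_0^1\Gamma(\|H\|_1W)$, and Fubini's theorem gives $\int_0^1J=\int_0^1\Gamma(2W)$. Both are $O(\mathbb E\Gamma(u))$ by (7) and (8). ∎

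When the coefficients are small, a student can linger near a cutoff for a long time. The last lemma handles this by occasionally shifting the cutoffs.

**Lemma 6.** *In the setting of Theorem 6, fix $\theta\in(0,1)$ and $\delta\in(0,\frac1{10})$. If $N$ is large enough and $M(N)$ is small enough, then some policy consisting of schemes $\mathrm{ULG}_T^\vartheta$ with a common $T$ has*
$$U=(\theta^2+O(\delta))M(N),\qquad D=((1-\theta)^2+O(\delta))M(N),$$
*with absolute implied constants.*

*Proof.* Let $T$ be the largest integer with $(\frac12-3\delta)\Delta\ge M(N\ln N)$. Then $\Delta=(2+O(\delta))M(N)$, and $\Delta/\sigma\to\infty$ as $N\to\infty$.

Split the course into blocks of $k=\lceil\ln(1/\delta)/\alpha_m\rceil$ evaluations, the last of which may be incomplete. There are at most $N+1$ blocks, and $\alpha_dk\le K$ for a constant $K$ depending on $\delta$. Each block uses a single scheme.

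*One block.* Suppose a student starts a block at $x$, which lies in the score interval of the letter $z$. Call an evaluation a *slip* if her grade is not $z$, and put
$$S=\alpha_d\sum_{\text{slips }t}(\Delta+|\xi_t|).$$
Slips move her a total distance of at most $S$, and all other evaluations move her toward $z$. So she travels at most $(z-x)^++S$ upward and at most $(z-x)^-+S$ downward.

If a complete block has $j$ slips, then $(1-\alpha_m)^{k-j}\le\delta+j\alpha_m\le\delta+S/\Delta$. Her final distance from $z$ is therefore at most
$$\delta|x-z|+2S.\tag{11}$$

We always have $\mathbb ES\le2K\Delta$. Suppose that the segment from $x$ to $z$ is at distance at least $m$ from the cutoffs, and let $0<w<m$. Put
$$S'=\alpha_d\sum_t(\Delta+|\xi_t|)\,\mathbf 1\{|\xi_t|\ge m-w\},$$
where the sum is over the block. If $S'\le w$, then by induction she stays within $w$ of the segment and slips only when $|\xi_t|\ge m-w$. In that case, $S\le S'$. Otherwise, $S\le S'+2K\Delta\le(1+2K\Delta/w)S'$. By Lemma 4(i),
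$$\mathbb ES\le C_\delta\,(\Delta^2/w)\,G(m-w).$$
This has two consequences.

(a) If $x$ is at least $2\sqrt{\sigma\Delta}$ from the cutoffs, then $\mathbb ES=o(\Delta)$. To see this, take $m=2w=2\sqrt{\sigma\Delta}$.

(b) If $d(x)\le\delta\Delta$ and $|\vartheta-\frac12|\le\delta$, then $\mathbb ES\le\tau:=C'_\delta\Delta/(N\ln N)$. To see this, take $m=(\frac12-2\delta)\Delta$ and $w=\delta\Delta$.

*The first block.* Use $\vartheta=\theta$. By Lemma 4(iii), the law of $z-q_1$ is within $o(1)$, in total variation, of the uniform law on $[-(1-\theta)\Delta,\theta\Delta]$. Hence, (a) applies with probability $1-o(1)$, and $\mathbb ES=o(\Delta)$.

By the travel bounds and (11), this block contributes $\theta^2\Delta/2+O(\delta\Delta)$ to $U$ and $(1-\theta)^2\Delta/2+O(\delta\Delta)$ to $D$. Let $d_i$ be the expected distance to $\Lambda$ at the start of block $i$. Then $d_2=O(\delta\Delta)$.

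*Later blocks.* Suppose first that $\vartheta$ is uniform on $[\frac12-\delta,\frac12+\delta]$. For each $x$, (a) applies with probability $1-o(1)$, so $\mathbb ES\le\delta^2\Delta$ for large $N$. Together with (b), this gives $\mathbb ES\le\delta\,d(x)+\tau$ for every $x$.

Averaging over the starting quality, some fixed $\vartheta$ in this range has $\mathbb ES\le\delta d_i+\tau$. Use it in block $i$. For every such $\vartheta$, we have $|x-z|\le2d(x)$. So the block has movement at most $3d_i+2\tau$, and if it is complete, (11) gives $d_{i+1}\le4\delta d_i+2\tau$. The total movement after the first block is therefore $O(d_2+N\tau)=O(\delta\Delta)$. ∎
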